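# A SHORT PROOF OF THE EXISTENCE THEOREM FOR VARIATIONAL INEQUALITIES ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Thu and An proved that a variational inequality for a continuous vector field on a closed convex subset of a finite dimensional Hadamard manifold is solvable under a sign condition on the boundary of a bounded convex open set. We prove this by applying Brouwer's theorem once to an explicit map. The proof needs no regularization, no degree theory and no prior treatment of the compact case, and the open set need not be convex. Existence and uniqueness for continuous strongly pseudomonotone fields follow.

*Mathematics Subject Classification.* 49J40, 47H10, 90C33.

*Key words and phrases.* Variational inequality, Hadamard manifold, strong pseudomonotonicity, Brouwer's theorem, normal map.

## 1. Introduction

Much of the theory of variational inequalities, which goes back to Hartman and Stampacchia [3], has been carried over from Euclidean spaces to manifolds. Németh [10] formulated the problem on Hadamard manifolds, and Li, Li, Liou and Yao [8] treated more general Riemannian manifolds. On an unbounded set, the usual route to existence has three stages: solve the problem on a compact piece, show that the solution avoids the artificial boundary, and show that it then solves the original problem. See, for example, [9, Proposition 2.10].

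Nguyen, Thu and An [11, Theorem 3.1] obtained existence on Hadamard manifolds from a non-strict sign condition on the boundary of a bounded convex open set. From this they deduced their existence and uniqueness theorem for strongly pseudomonotone fields [11, Theorem 3.2]. The Euclidean model of the first result is [1, Proposition 2.2.3], which is proved there by degree theory. A non-strict condition does not keep solutions off the boundary. For this reason the proof in [11], following Khanh and Toan [5], runs the three stages for a sequence of regularized fields and then passes to a convergent subsequence. The compact case is quoted from the literature.

In this paper we replace all these steps by one fixed point problem. We blend the given field with the field pointing to the base point, using an explicit weight. The weight leaves the problem unchanged on the closure of the open set, excludes solutions elsewhere, and gives the associated map a bounded range. Brouwer's theorem then produces a solution directly. This proves both theorems of [11] in full, removes the convexity assumption on the open set, and includes the compact case.

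Several ingredients are known. Fixed point formulations through the metric projection are standard on Hadamard manifolds; see [6, Theorem 4.1]. The version we use, in which the projection is applied first, corresponds to Robinson's normal map [13]. Deforming the field towards a base point underlies both the degree argument and the regularization argument. Letting the deformation parameter depend on the point is the idea of the Urysohn function proof of the Leray–Schauder alternative [2, 12]; for such alternatives applied to variational inequalities, see [4]. Our contribution is the weight (3.2), which handles the non-strict condition without a limit or a homotopy principle. We have not found this argument in the literature, even in $\mathbb R^m$.

Section 2 collects the tools, Section 3 proves the two theorems, and Section 4 applies them to the projection method of [11].

## 2. Preliminaries

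Throughout, $M$ is a finite dimensional Hadamard manifold, that is, a complete simply connected Riemannian manifold of nonpositive sectional curvature. Its distance is $d$. A set is convex if it contains the geodesic segment between any two of its points.

We use the following textbook facts [14]. Closed bounded sets are compact, and metric balls are convex. Each $\exp_x:T_xM\to M$ is a diffeomorphism, and $\|\exp_x^{-1}y\|=d(x,y)$. In particular, closed metric balls are homeomorphic to closed Euclidean balls. The maps $(x,v)\mapsto\exp_xv$ and $(x,y)\mapsto\exp_x^{-1}y$ are continuous. The gradient of $d^2(\cdot,z)$ at $x$ is $-2\exp_x^{-1}z$, and

$$d^2(y,z)\ge d^2(x,y)+d^2(x,z)-2\langle\exp_x^{-1}y,\exp_x^{-1}z\rangle,\qquad x,y,z\in M. \tag{2.1}$$

From now on, $X\subset M$ is nonempty, closed and convex. The next fact is classical (see [15]). We include its proof so that the argument is complete.

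**Proposition 2.1.** *Every $z\in M$ has a unique nearest point $\pi(z)$ in $X$. The map $\pi:M\to X$ is continuous, and*

$$\langle\exp_{\pi(z)}^{-1}z,\ \exp_{\pi(z)}^{-1}y\rangle\le0\qquad\text{for all }y\in X. \tag{2.2}$$

*Proof.* A nearest point $p$ exists by compactness. For $y\in X$, the function $t\mapsto d^2(\exp_p(t\exp_p^{-1}y),z)$ on $[0,1]$ is smallest at $t=0$. Its derivative there is therefore nonnegative, which is (2.2). Then (2.1) gives $d^2(y,z)\ge d^2(p,y)+d^2(p,z)$, so $p$ is unique. If $z_n\to z$, the sequence $\pi(z_n)$ is bounded and each of its cluster points is a nearest point to $z$. Hence $\pi(z_n)\to\pi(z)$. □

Let $V$ be a vector field on $X$. The variational inequality problem (VIP) asks for a point $x\in X$ with

$$\langle V(x),\exp_x^{-1}y\rangle\ge0\qquad\text{for all }y\in X. \tag{2.3}$$

**Definition 2.1.** Consider the following condition on all $x,y\in X$:

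$$\langle V(x),\exp_x^{-1}y\rangle\ge0\quad\Longrightarrow\quad\langle V(y),\exp_y^{-1}x\rangle\le-\mu\, d^2(x,y).$$

The field $V$ is *pseudomonotone* if this holds with $\mu=0$. It is *strongly pseudomonotone with modulus $\mu$* if this holds with $\mu>0$.

The only fixed point result we quote is Brouwer's theorem [2].

**Theorem 2.1.** *Every continuous map of a closed Euclidean ball into itself has a fixed point.*

## 3. Existence of solutions

**Theorem 3.1.** *Let $X\subset M$ be nonempty, closed and convex, and let $V$ be a continuous vector field on $X$. Consider three statements.*

(a) *For some $x_0\in X$, the set $X_0=\{x\in X:\langle V(x),\exp_x^{-1}x_0\rangle>0\}$ is bounded or empty.*

(b) *For some bounded open set $\Omega\subset M$ and some $x_0\in X\cap\Omega$,*

$$\langle V(x),\exp_x^{-1}x_0\rangle\le0\qquad\text{for all }x\in X\cap\partial\Omega. \tag{3.1}$$

(c) *VIP (2.3) is solvable.*

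*Then* (a) *implies* (b) *with $\Omega$ a ball, hence convex, and* (b) *implies* (c) *with a solution in $\overline\Omega$. If $V$ is pseudomonotone, the three statements are equivalent.*

*Proof.* (a) ⇒ (b). Take for $\Omega$ an open ball centered at $x_0$ that contains $X_0$.

(b) ⇒ (c). Write $U(x)=\exp_x^{-1}x_0$, and note that $U$ does not vanish outside $\Omega$. Define $s:X\to[0,1]$ by $s=0$ on $X\cap\overline\Omega$ and

$$s(x)=\min\left\{1,\ \max\left\{d(x,\Omega),\ \frac{\langle V(x),U(x)\rangle}{\|U(x)\|^2}\right\}\right\}\qquad\text{on }X\setminus\Omega. \tag{3.2}$$

These two closed sets meet in $X\cap\partial\Omega$, where the definitions agree by (3.1). So $s$ is continuous. Put

$$W=sU-(1-s)V,\qquad \Phi(z)=\exp_{\pi(z)}W(\pi(z))\quad(z\in M).$$

The continuous map $x\mapsto\exp_xW(x)$ equals $x_0$ outside the compact set $\{x\in X:d(x,\Omega)\le1\}$, because $s=1$ there. Thus $\Phi$ maps $M$ continuously into a closed metric ball. By Theorem 2.1, applied on that ball, $\Phi$ has a fixed point $z$. With $p=\pi(z)$ we have $\exp_p^{-1}z=W(p)$, so (2.2) reads

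$$\langle W(p),\exp_p^{-1}y\rangle\le0\qquad\text{for all }y\in X. \tag{3.3}$$

Suppose that $s(p)>0$, and evaluate all functions and fields at $p$. Then $p\notin\Omega$, and (3.2) shows that either $s=1$ or $\langle V,U\rangle\le s\|U\|^2$. In both cases

$$\langle W,U\rangle\ge s\|U\|^2-(1-s)s\|U\|^2=s^2\|U\|^2>0,$$

which contradicts (3.3) with $y=x_0$. Hence $s(p)=0$. It follows that $p\in\overline\Omega$ and $W(p)=-V(p)$, and (3.3) says that $p$ solves VIP (2.3).

(c) ⇒ (a) for pseudomonotone $V$. If $x_0$ is a solution, then $X_0$ is empty by Definition 2.1. □

**Remark 3.1.** If $X$ is compact, then (a) holds automatically. The compact existence theorem [11, Theorem 2.1], on which the earlier proof rests, is thus a special case. The proof of (b) ⇒ (c) uses neither the convexity of $\Omega$ nor that of balls. It does use Proposition 2.1 and the invertibility of the exponential maps, and we claim no extension to general Riemannian manifolds.

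**Theorem 3.2.** *Let $X\subset M$ be nonempty, closed and convex, and let $V$ be continuous and strongly pseudomonotone on $X$. Then VIP (2.3) has exactly one solution.*

*Proof.* Let $\mu$ be the modulus and fix any $x_0\in X$. For $x\in X_0$,

$$\mu\,d^2(x,x_0)\le-\langle V(x_0),\exp_{x_0}^{-1}x\rangle\le\|V(x_0)\|\,d(x,x_0).$$

So $X_0$ is bounded, and Theorem 3.1 gives a solution. If $x$ and $y$ are both solutions, then $0\le\langle V(y),\exp_y^{-1}x\rangle\le-\mu\,d^2(x,y)$, so $x=y$. □

The following example explains the quotient in (3.2).

**Example 3.1.** Let $M=X=\mathbb R$, $V(x)=-6(x-1)^2$, $x_0=0$ and $\Omega=(-1,1)$. Then (b) holds, while (a) fails for every base point. The only solution is $1$, which lies on $\partial\Omega$. The plain cutoff $s=\min\{1,d(\cdot,\Omega)\}$ would give

$$W(1+t)=-t(2t-1)(3t-1),\qquad 0\le t\le1.$$

The map $\Phi$ would then have the fixed points $4/3$ and $3/2$, which are not solutions. The quotient in (3.2) rules out such points.

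## 4. Application to the modified projection method

Let $P_{y,x}$ denote parallel transport along the geodesic from $x$ to $y$. It is an isometry and depends continuously on its endpoints. The field $V$ is *Lipschitz with constant $L>0$* if $\|P_{y,x}V(x)-V(y)\|\le L\,d(x,y)$ for all $x,y\in X$. Such a field is continuous.

**Algorithm 4.1** ([11]). Fix $x_0\in X$ and step sizes $\lambda_k>0$. Given $x_k$, choose $x_{k+1}\in X$ with

$$\Big\langle P_{x_{k+1},x_k}V(x_k)-\frac1{\lambda_k}\exp_{x_{k+1}}^{-1}x_k,\ \exp_{x_{k+1}}^{-1}y\Big\rangle\ge0\qquad\text{for all }y\in X. \tag{4.1}$$

**Lemma 4.1.** *For every $x_k\in X$ and $\lambda_k>0$, some $x_{k+1}\in X$ satisfies (4.1).*

*Proof.* The field $V_k(x)=P_{x,x_k}V(x_k)-\lambda_k^{-1}\exp_x^{-1}x_k$ is continuous, and

$$\langle V_k(x),\exp_x^{-1}x_k\rangle\le\|V(x_k)\|\,d(x,x_k)-\lambda_k^{-1}d^2(x,x_k).$$

So $V_k$ satisfies (a) with base point $x_k$, and Theorem 3.1 applies. □

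**Remark 4.1.** The proof of [11, Lemma 4.1] uses the inequality in [11, Remark 2.2]. Applied to both $v$ and $-v$, that inequality would force $\exp_x^{-1}y=\exp_x^{-1}z+P_{x,z}\exp_z^{-1}y$, which fails in the hyperbolic plane (compare [7]). The proof above avoids it. We neither claim nor need uniqueness of $x_{k+1}$.

The linear rate now follows by the computation in [11, Lemma 4.2 and Theorem 4.1]. We repeat it for completeness and claim no novelty for it.

**Theorem 4.1.** *Let $V$ be strongly pseudomonotone with modulus $\mu$ and Lipschitz with constant $L$ on $X$, and let $x^*$ be the solution of VIP (2.3). Suppose that $0<a\le\lambda_k\le b<2\mu/L^2$ for all $k$, and put $\alpha=(1+a(2\mu-bL^2))^{-1/2}<1$. Then every sequence generated by Algorithm 4.1 satisfies $d(x_{k+1},x^*)\le\alpha\,d(x_k,x^*)$ and*

$$d(x_{k+1},x^*)\le\min\left\{\frac{\alpha^{k+1}}{1-\alpha}\,d(x_0,x_1),\ \frac{\alpha}{1-\alpha}\,d(x_k,x_{k+1})\right\}.$$

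*Proof.* Put $e_k=d(x_k,x^*)$ and $\delta_k=d(x_k,x_{k+1})$. Since $x^*$ is a solution, strong pseudomonotonicity gives $\langle V(x_{k+1}),\exp_{x_{k+1}}^{-1}x^*\rangle\le-\mu e_{k+1}^2$. Together with the Lipschitz bound and (4.1) for $y=x^*$, this yields

$$\langle\exp_{x_{k+1}}^{-1}x_k,\ \exp_{x_{k+1}}^{-1}x^*\rangle\le\lambda_k(L\delta_ke_{k+1}-\mu e_{k+1}^2).$$

By (2.1),

$$e_k^2\ge(\delta_k-\lambda_kLe_{k+1})^2+(1+2\lambda_k\mu-\lambda_k^2L^2)\,e_{k+1}^2\ge\alpha^{-2}e_{k+1}^2.$$

Finally, $e_k\le\delta_k+\alpha e_k$ gives $e_k\le\delta_k/(1-\alpha)$. Insert this into $e_{k+1}\le\alpha^{k+1}e_0$ and $e_{k+1}\le\alpha e_k$. □
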